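# A Lyapunov central limit theorem of optimal order for α-mixing point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a central limit theorem for multivariate finite range statistics of non-stationary α-mixing point processes on $\mathbb R^d$, allowing the variance to grow more slowly than the volume of the window. Suppose that the mixing coefficient between a set of bounded volume and an arbitrary set decays as $r^{-a}$, that the contributions from the cells of a grid have moments of order $p$, and that $\nu=p(d+a)/(pd+a)$ exceeds 2. For sums over tuples of points, Lyapunov's condition of order $\nu$, written for the $L^p$ norms of the absolute contributions, implies asymptotic normality. Order $\nu$ also suffices for general local statistics if the mixing bound covers the volume of $k>\nu-1$ cells. For smaller $k\ge2$ we obtain a smaller order. An example shows that $\nu$ cannot be increased and that a bounded Lyapunov ratio is not enough. The theorem contains that of Biscio and Waagepetersen, which requires a variance of volume order.

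*Keywords:* α-mixing, central limit theorem, hyperuniformity, Lyapunov condition, Marcinkiewicz's theorem, random field, spatial point process.

## 1 Introduction

Many estimators and test statistics for a point process $\mathbf X$ on $\mathbb R^d$, observed in a bounded window $W$, are built from sums over $m$-tuples of distinct points,

$$T_W(\mathbf X)=\sum^{\neq}_{u_1,\dots,u_m\in\mathbf X\cap W}h(u_1,\dots,u_m),\tag{1.1}$$

where $h$ takes values in $\mathbb R^q$. Biscio and Waagepetersen (2018, Theorem 3.1) proved a central limit theorem for such sums, and more generally for sums of local contributions from the $N$ grid cells that meet $W$. They assume that the mixing coefficient between a set with the volume of two cells and an arbitrary set is $O(r^{-a})$ for some $a>d$. They also assume uniformly bounded moments of order $p>2a/(a-d)$, and that the smallest eigenvalue $\lambda$ of the covariance matrix is at least a constant times $N$.

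This last assumption excludes counts of hyperuniform point processes, other statistics in which neighbouring contributions nearly cancel, and statistics whose contributions have very different sizes. We determine how far it can be relaxed. The answer is governed by

$$\nu=\frac{d+a}{d+a/p},\tag{1.2}$$

and the moment condition above says exactly that $\nu>2$. Consider a finite range statistic (1.1), and let $w(\mathbf l)$ be the $L^p$ norm of the contribution of cell $\mathbf l$, computed with $|h|$ in place of $h$. Under the same mixing rate, we show that

$$\lambda^{-\nu/2}\sum_{\mathbf l}w(\mathbf l)^\nu\to0\tag{1.3}$$

implies asymptotic normality. When the $w(\mathbf l)$ are bounded, it is thus enough that $\lambda/N^{2/\nu}\to\infty$. We also show that $\lambda\asymp N^{2/\nu}$ is not enough. For general local statistics we obtain the order $\nu$ when the mixing bound covers the volume of $k>\nu-1$ cells. With only two cells we obtain every order up to $\min\{\nu,3\}$, except for the endpoint when $\nu=3$.

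A variance of volume order is assumed in most of the work that descends from Bolthausen (1982), including Guyon (1995), Karácsony (2006), Jenish and Prucha (2009) and Poinas et al. (2019). It is also assumed in the Wasserstein bounds of Liu and Austern (2022) for mixing fields. Results for smaller variances are of three main kinds.

The first uses cumulants. Janson (1988) combined them with the theorem of Marcinkiewicz (1939) to handle any polynomial growth of the variance for bounded, locally dependent variables. Błaszczyszyn et al. (2019, 2026) allow a variance of order $|W|^\theta$, for any $\theta>0$, for geometric statistics. They require moments of all orders and correlations decaying faster than every power.

The second uses Stein's method with a third order remainder. Cong et al. (2026) allow polynomial mixing, of a different type from ours, and obtain rates of convergence, but they need $\theta>2/3$.

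The third concerns sequences or uses stronger dependence coefficients. Janson (2021) gave Lindeberg and Lyapunov theorems for finitely dependent sequences. For α-mixing sequences, Rio (1995) proved a Lindeberg type theorem which leads to conditions like (1.3) of order at most three, and Merlevède and Peligrad (2020) assume that $\sum w(\mathbf l)^2=O(\lambda)$. Hafouta (2021) allows arbitrarily slow growth of the variance by means of an additional φ-mixing condition, and Bradley and Tone (2017) treat random fields under an additional bound on maximal correlations. For $d=1$, the exponent (1.2) is the one in the Fuk–Nagaev inequality of Rio (2017, Chapter 6). To our knowledge, the sufficiency of (1.3) under α-mixing alone is new for $d\geq2$, and also for $d=1$ when $\nu>3$.

Under our assumptions cumulants of high order need not exist. We therefore work with the differential equation for the characteristic function $\varphi$, as in Stein (1972) and Tikhomirov (1980), and show that $\varphi'/\varphi$ is approximately a polynomial. Expansions of Stein's identity to arbitrary order for mixing fields are due to Liu and Austern (2022). Ours is a different expansion, of fractional order and on dyadic scales, which does not identify the higher coefficients and has an error of the size (1.3). As in Janson (1988), Marcinkiewicz's theorem then removes the unknown coefficients.

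Section 2 fixes the notation and Section 3 contains the central limit theorem. Its optimality is the subject of Section 4, and Section 5 applies it to counts. Section 6 discusses what remains open. The proofs are in the Appendix.

## 2 Mixing coefficients and notation

A point process is a random locally finite subset of $\mathbb R^d$. We write $\mathrm d(x,y)=\max_i|x_i-y_i|$, use the same symbol for the distance between sets, and put $A\oplus R=\{x:\mathrm d(x,A)\le R\}$. Depending on the argument, $|\cdot|$ is cardinality, Lebesgue measure or the Euclidean norm. The $L^p$ norm is denoted by $\|\cdot\|_p$, and $1/\infty=0$.

For σ-algebras $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal A$ and $B\in\mathcal B$. The mixing coefficient of $\mathbf X$ is

$$\alpha^{\mathbf X}_{c,\infty}(r)=\sup\big\{\alpha\big(\sigma(\mathbf X\cap E_1),\sigma(\mathbf X\cap E_2)\big):\ |E_1|\le c,\ \mathrm d(E_1,E_2)\ge r\big\},$$

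where $E_1,E_2$ are Borel sets. We use Davydov's inequality (Doukhan, 1994, Section 1.2): if $U$ is $\mathcal A$-measurable and $\zeta$ is $\mathcal B$-measurable, then

$$|\operatorname{Cov}(U,\zeta)|\le8\,\alpha(\mathcal A,\mathcal B)^{1-1/\rho}\,\|U\|_\rho\|\zeta\|_\infty,\qquad1<\rho\le\infty.\tag{2.1}$$

## 3 Central limit theorem under a Lyapunov condition

We use the framework of Biscio and Waagepetersen (2018). Let $W_n$ be bounded Borel windows, and let $s_n>0$ and $R\ge0$. For $\mathbf l\in\mathbb Z^d$ define

$$C_n(\mathbf l)=s_n\big(\mathbf l+(-1/2,1/2]^d\big),\qquad C_n^{\oplus R}(\mathbf l)=C_n(\mathbf l)\oplus R,\qquad v_n=|C_n^{\oplus R}(\mathbf l)|.$$

Let $\mathcal D_n=\{\mathbf l:C_n(\mathbf l)\cap W_n\ne\emptyset\}$. A *local statistic* is a sum

$$T_{W_n}(\mathbf X)=\sum_{\mathbf l\in\mathcal D_n}Z_n(\mathbf l),\tag{3.1}$$

where $Z_n(\mathbf l)\in\mathbb R^q$ is a measurable function of $\mathbf X\cap W_n\cap C_n^{\oplus R}(\mathbf l)$. The function may depend on $n$ and $\mathbf l$.

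A *tuple statistic* is a statistic (1.1) with fixed $m$ whose kernel $h$, which may depend on $n$, vanishes when $\max_i\mathrm d(u_1,u_i)>R$. It is a local statistic, with $Z_n(\mathbf l)$ the part of the sum for which $u_1\in C_n(\mathbf l)$. We write $Z_n^*(\mathbf l)$ for this part of the sum with $|h|$ in place of $h$.

Let $\Sigma_n=\operatorname{Var}T_{W_n}(\mathbf X)$, and let $\lambda_n$ be its smallest eigenvalue. The following assumptions involve an order $\kappa$ and weights $w_n(\mathbf l)$ that are specified in the theorem.

**($\mathcal A1$)** We have $\inf_ns_n>0$, and there are $a>d$ and $c>0$ such that $\sup_n\alpha^{\mathbf X}_{cv_n,\infty}(r)=O(r^{-a})$ as $r\to\infty$.

**($\mathcal A2$)** The exponent $p\in(2,\infty]$ satisfies $p>2a/(a-d)$. Equivalently, the number $\nu$ in (1.2) exceeds 2.

**($\mathcal A3$)** The $w_n(\mathbf l)$ are finite, $\lambda_n>0$ for large $n$, and
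$$\lambda_n^{-\kappa/2}\sum_{\mathbf l\in\mathcal D_n}w_n(\mathbf l)^\kappa\xrightarrow[n\to\infty]{}0.$$

**Theorem 3.1.** *Assume ($\mathcal A1$)–($\mathcal A3$) in one of the following two situations.*

*(i) The statistic is local, $w_n(\mathbf l)=\|Z_n(\mathbf l)-\mathbb EZ_n(\mathbf l)\|_p$, and $c=k$ is an integer with $k\ge2$. The order satisfies $2<\kappa\le\min\{\nu,k+1\}$, with $\kappa<\nu$ if $\nu=k+1$.*

*(ii) The statistic is a tuple statistic, $w_n(\mathbf l)=\|Z_n^*(\mathbf l)\|_p$, the constant $c>0$ is arbitrary, and $\kappa=\nu$.*

*Then*

$$\Sigma_n^{-1/2}\big(T_{W_n}(\mathbf X)-\mathbb ET_{W_n}(\mathbf X)\big)\xrightarrow[n\to\infty]{distr.}\mathcal N(0,I_q).$$

**Remark 3.2.** Since $\ell^\kappa$ norms decrease with $\kappa$, assumption ($\mathcal A3$) becomes weaker as $\kappa$ increases. If the weights are uniformly bounded, it holds as soon as

$$\lambda_n/|\mathcal D_n|^{2/\kappa}\to\infty.\tag{3.2}$$

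For instance, if $d=2$, $a=8$ and $p=\infty$, then $\nu=5$. A tuple statistic with bounded weights is then asymptotically normal whenever $\lambda_n/|\mathcal D_n|^{2/5}\to\infty$.

**Remark 3.3.** The assumptions of Biscio and Waagepetersen (2018, Theorem 3.1) give ($\mathcal A1$) and ($\mathcal A2$) with $c=2$, $a=d+\epsilon$ and $p=2+\tau$. They also give bounded weights in (i), $|\mathcal D_n|\to\infty$ and $\liminf_n\lambda_n/|\mathcal D_n|>0$. Their theorem therefore follows from (i) and (3.2). For every admissible pair $(\epsilon,\tau)$, their lower bound $|\mathcal D_n|$ on the variance is replaced by a strictly smaller power of $|\mathcal D_n|$.

**Remark 3.4.** With unequal weights, no polynomial growth of the variance is needed. Take $m=q=s_n=1$ and $h(u)=(1+|u|)^{-d/2}$, and suppose that the numbers of points in unit cells are bounded in $L^p$. Then $\sum_{\mathbf l}w_n(\mathbf l)^\nu$ is bounded. Under ($\mathcal A1$)–($\mathcal A2$), the statistic is asymptotically normal whenever its variance diverges.

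**Remark 3.5.** Common bounds on $\alpha^{\mathbf X}_{c,\infty}$ are linear in $c$; see Poinas et al. (2019, Proposition 2.8) for associated processes, which include determinantal ones. With such a bound and $s_n=1$, assumption ($\mathcal A1$) holds for all $c$ at once, and (i) applies with $\kappa=\nu$.

## 4 Optimality of the order

The next result shows that the order $\nu$ is the best possible, even for linear statistics and cubic windows.

**Theorem 4.1.** *Let $d\ge1$, $a>d$ and $p\in(2,\infty]$. There exist a point process $\mathbf X$, increasing compact cubes $W_n$ and a function $h:\mathbb R^d\to[0,\infty)$ with the following properties, where $T_{W_n}(\mathbf X)=\sum_{u\in\mathbf X\cap W_n}h(u)$, $s_n=1$ and $R=0$.*

*(a) $\alpha^{\mathbf X}_{c,\infty}(r)\le c\,r^{-a}$ for all $c,r>0$.*

*(b) $\|Z_n^*(\mathbf l)\|_p\le1$ for all $n$ and $\mathbf l$.*

*(c) $|\mathcal D_n|\to\infty$ and $\lambda_n\asymp|\mathcal D_n|^{2/\nu}$.*

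*(d) The standardised statistic converges in distribution to $\xi-1$, where $\xi$ is Poisson with mean 1.*

In this example the ratio in ($\mathcal A3$) is bounded for $\kappa=\nu$ and tends to zero for every $\kappa>\nu$. Hence Theorem 3.1(ii) is optimal for all admissible $d,a,p$, and Theorem 3.1(i) is optimal whenever $\nu<k+1$. If $\nu\le2$, the variance in the example is at least of volume order, so ($\mathcal A2$) cannot be weakened either. The use of rare, long, completely dependent blocks goes back to counterexamples for sequences such as those of Davydov (1973).

## 5 Application to counts of stationary processes

The number of points of a hyperuniform process in $W$ has variance $o(|W|)$. However, if the pair correlation function $g$ is such that $g-1$ is integrable, the variance is at least of surface order. For dilations of a fixed window this is due to Nazarov and Sodin (2012, Lemma 1.6) in the plane; see Krishnapur and Yogeshwaran (2024, Proposition 3.3) for general $d$. Lemma E.2 gives the version for arbitrary windows that we need. It leads to a central limit theorem with no assumption on the variance.

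**Corollary 5.1.** *Let $d\ge2$, and let $\mathbf X$ be stationary with positive intensity and a pair correlation function $g$ such that $g-1\in L^1(\mathbb R^d)$. Assume that $|\mathbf X\cap[0,1]^d|\in L^p$ for some $p\in(2,\infty]$, that $\alpha^{\mathbf X}_{c,\infty}(r)=O(r^{-a})$ for some $c>0$ and $a>d$, and that*

$$\nu>\frac{2d}{d-1}.$$

*Take $s_n=1$. If $|W_n|\to\infty$ and $|\mathcal D_n|=O(|W_n|)$, then the standardised count $|\mathbf X\cap W_n|$ converges in distribution to $\mathcal N(0,1)$.*

Indeed, the count is a tuple statistic with bounded weights. Lemma E.2 shows that $|\mathcal D_n|\lambda_n^{-\nu/2}=O(|W_n|^{1-\nu(d-1)/(2d)})$, which tends to zero, so Theorem 3.1(ii) applies.

In the plane, the condition holds when $4<p<\infty$ and $a>6p/(p-4)$. The variance may then be of order $|W_n|^{1/2}$, which is below the exponent $2/3$ required by third order arguments.

## 6 Discussion

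For tuple statistics, Theorems 3.1 and 4.1 identify the exact Lyapunov order under polynomial α-mixing. For general local statistics they do so when ($\mathcal A1$) holds with an integer $c>\nu-1$. We do not know whether the restriction $\kappa\le k+1$ in Theorem 3.1(i) is necessary. In particular, with $c=2$ and $\nu\ge3$, we have not proved that the order $\nu$ suffices for every local statistic.

The proof uses mixing only through products of boundedly many cell contributions; see Theorem A.1. This explains why the volume in ($\mathcal A1$) is irrelevant for tuple statistics: their products split into terms that depend on sets of arbitrarily small relative volume.

Our argument ends with a compactness step and gives no rate of convergence. We also do not address the estimation of $\Sigma_n$ when it is of smaller order than the volume.

## A Proof of Theorem 3.1

We deduce Theorem 3.1 from a result on lattice fields, which is proved in Section B.

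**Theorem A.1.** *Let $a,p$ be as in ($\mathcal A1$)–($\mathcal A2$), and let $k,\kappa$ be as in Theorem 3.1(i). For each $n$, let $D\subset\mathbb Z^d$ be finite, and for $\mathbf l\in D$ let $b_{\mathbf l}>0$ and let $V_{\mathbf l}$ be a centred real random variable with $\|V_{\mathbf l}\|_p\le1$. All of these may depend on $n$. Put $\mathcal F_U=\sigma(V_{\mathbf l}:\mathbf l\in U)$.*

*Suppose that, for a constant $K$ independent of $n$,*

$$\big\|\mathbb E(V_{\mathbf l_1}\cdots V_{\mathbf l_j}\mid\mathcal F_U)-\mathbb E(V_{\mathbf l_1}\cdots V_{\mathbf l_j})\big\|_1\le Kr^{-a(1-j/p)}\tag{A.1}$$

*whenever $1\le j\le k$, $j<p$, $r\ge1$, and $U\subset D$ is at distance at least $r$ from the not necessarily distinct sites $\mathbf l_1,\dots,\mathbf l_j\in D$.*

*If $S=\sum_{\mathbf l\in D}b_{\mathbf l}V_{\mathbf l}$ has variance 1 and $\Lambda=\sum_{\mathbf l\in D}b_{\mathbf l}^\kappa\to0$, then $S$ converges in distribution to $\mathcal N(0,1)$.*

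*Proof of Theorem 3.1.* In situation (ii), fix an integer $k\ge2$ with $k+1>\nu$. Fix a unit vector $x\in\mathbb R^q$. Cells with $w_n(\mathbf l)=0$ contribute constants, so let $D$ be the set of the other cells and define

$$b_{\mathbf l}=2\lambda_n^{-1/2}w_n(\mathbf l),\qquad V_{\mathbf l}=b_{\mathbf l}^{-1}\,x^T\Sigma_n^{-1/2}\big(Z_n(\mathbf l)-\mathbb EZ_n(\mathbf l)\big).$$

Then $\|V_{\mathbf l}\|_p\le1$, $\operatorname{Var}S=1$, and $\Lambda\to0$ by ($\mathcal A3$). By Theorem A.1 and the Cramér–Wold device, it suffices to verify (A.1).

We claim that there is an integer $L$, independent of $n$ and $\mathbf l$, such that $V_{\mathbf l}$ is a sum of $L$ terms with two properties. Each term has $L^p$ norm at most 1, and each is a function of the restriction of $\mathbf X$ to a subset of $C_n^{\oplus R}(\mathbf l)$ of volume at most $cv_n/k$.

In situation (i) this holds with $L=1$. In situation (ii), partition $C_n^{\oplus R}(\mathbf l)$ into $J=\lceil km/c\rceil$ slabs of equal volume. Split the sum defining $Z_n(\mathbf l)$ according to the slabs that contain $u_1,\dots,u_m$. Each of the $L=J^m$ partial sums has norm at most $Z_n^*(\mathbf l)$ and depends on $\mathbf X$ in at most $m$ slabs. These have total volume at most $mv_n/J\le cv_n/k$. Centring and scaling the partial sums proves the claim.

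Consequently $V_{\mathbf l_1}\cdots V_{\mathbf l_j}$ is a sum of $L^j$ terms $\Pi$. Each satisfies $\|\Pi\|_{p/j}\le1$ and is a function of $\mathbf X\cap E_1$ for a set $E_1\subset\bigcup_iC_n^{\oplus R}(\mathbf l_i)$ with $|E_1|\le cv_n$.

The σ-algebra $\mathcal F_U$ is contained in $\sigma(\mathbf X\cap E_2)$, where $E_2=\bigcup_{\mathbf l\in U}C_n^{\oplus R}(\mathbf l)$. With $s_*=\inf_ns_n$, there is $r_0$ independent of $n$ such that

$$\mathrm d(E_1,E_2)\ge s_n(r-1)-2R\ge s_*r/2,\qquad r\ge r_0.$$

Let $\zeta$ be the sign of $\mathbb E(\Pi\mid\mathcal F_U)-\mathbb E\Pi$. For $r\ge r_0$, inequality (2.1) gives

$$\|\mathbb E(\Pi\mid\mathcal F_U)-\mathbb E\Pi\|_1=\operatorname{Cov}(\Pi,\zeta)\le8\,\alpha^{\mathbf X}_{cv_n,\infty}(s_*r/2)^{1-j/p}.$$

By ($\mathcal A1$), this proves (A.1) for large $r$. For bounded $r$, (A.1) holds after increasing $K$, because its left side is at most 2. □

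## B Proof of Theorem A.1

Here and in Section C, the letter $C$ denotes constants that depend only on $d,a,p,k,\kappa,K$ and the number $\mu$ chosen below. We write $\varphi(t)=\mathbb Ee^{\mathrm itS}$.

**Exponents.** Put $\gamma=d+a/p$, so that $\gamma\nu=d+a$, and note that $\nu<p$. If $\kappa<\nu$, let $\mu=\kappa$. If $\kappa=\nu$, then $\nu<k+1$, and we choose $\mu>\nu$ close to $\nu$. In both cases we can ensure that

$$2<\mu\le k+1,\qquad\mu<p,\qquad\mu\ne\nu,\qquad\min\{\mu,\nu\}=\kappa,\qquad\gamma(\mu-\nu)<d.$$

With $\beta=a(1-\mu/p)$ we have

$$d(\mu-1)-\beta=\gamma(\mu-\nu),\qquad\text{and hence}\qquad d(\mu-2)<\beta.\tag{B.1}$$

Let $\Pi$ be a product as in (A.1). Interpolating between (A.1) and the bound $\|\mathbb E(\Pi\mid\mathcal F_U)-\mathbb E\Pi\|_{p/j}\le2$ yields

$$\|\mathbb E(\Pi\mid\mathcal F_U)-\mathbb E\Pi\|_\rho\le Cr^{-a(1/\rho-j/p)},\qquad j/p<1/\rho\le1.\tag{B.2}$$

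**Dyadic neighbourhoods.** Fix $\mathbf z\in D$. Let $B_0=\emptyset$, and for integers $h\ge1$ let $B_h=\{\mathbf l\in D:\mathrm d(\mathbf l,\mathbf z)<2^h\}$. Define

$$S_h=\sum_{\mathbf l\in D\setminus B_h}b_{\mathbf l}V_{\mathbf l},\qquad\mathcal G_h=\mathcal F_{D\setminus B_h},\qquad M=M_{\mathbf z}=\sup_{h\ge1}2^{-hd}\sum_{\mathbf l\in B_h}b_{\mathbf l}.$$

Thus $S_0=S$, the $\mathcal G_h$ decrease, and $S_h=0$ for large $h$.

The Hardy–Littlewood maximal operator is bounded on $L^\kappa(\mathbb R^d)$ because $\kappa>1$ (E. M. Stein, 1970, Chapter I). Applying it to the step function with values $b_{\mathbf l}$ gives

$$\sum_{\mathbf z\in D}M_{\mathbf z}^\kappa\le C\Lambda.\tag{B.3}$$

We also have $b_{\mathbf z}\le2^dM_{\mathbf z}$. Since $\Lambda\to0$, we may assume that $0<M_{\mathbf z}\le1$ for all $\mathbf z$.

For an integer $j$ with $1\le j<\mu$, let $\mathcal P_j(h)$ be the set of finite real linear combinations $\sum_ic_i\Pi_i$ with $\sum_i|c_i|\le1$, where each $\Pi_i$ is a product of at most $j$ variables $V_{\mathbf l}$ with $\mathbf l\in B_h$. Repeated factors and the empty product are allowed. Every $F\in\mathcal P_j(h)$ satisfies $\|F\|_{p/j}\le1$. Put

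$$\frac1{\rho_j}=1-\frac{\mu-j}p,\qquad[F]_{j,h}=\|\mathbb E(F\mid\mathcal G_h)\|_{\rho_j}.$$

If $g>h\ge1$, then $\mathrm d(B_h,D\setminus B_g)\ge2^{g-1}$. Moreover, $j<\mu\le k+1$ implies $j\le k$, and $1/\rho_j-j/p=1-\mu/p$. Applying (B.2) to each product therefore gives

$$[F-\mathbb EF]_{j,g}\le C2^{-g\beta},\qquad F\in\mathcal P_j(h),\quad g>h\ge1.\tag{B.4}$$

**The expansion.** For $\eta>0$ and $\delta\ge0$, let $\mathcal E_\eta(\delta)$ be the set of functions $f:\mathbb R\to\mathbb C$ for which there is a complex polynomial $P$ of degree less than $\eta$ such that

$$|f(t)-P(t)\varphi(t)|\le\delta|t|^\eta\quad\text{for all }t\in\mathbb R.$$

When functions are added, the bounds $\delta$ add. Multiplication by $t^u$, for $u\in\mathbb N$, maps $\mathcal E_\eta(\delta)$ into $\mathcal E_{\eta+u}(\delta)$. The following proposition is proved in Section C.

**Proposition B.1.** *Let $j$ be an integer with $1\le j<\mu$, and put $\eta=\mu-j$.*

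*(a) If $0\le g<h$ and $G\in\mathcal P_j(h)$, then the function $t\mapsto\mathbb E[G(e^{\mathrm itS_g}-e^{\mathrm itS_h})]$ belongs to*
$$\mathcal E_\eta\Big(C(M2^{hd})^\eta\big([G]_{j,g}+2^{-h\beta}\big)\Big).$$

*(b) If $j\ge2$, $h\ge1$ and $F\in\mathcal P_j(h)$, then the function $t\mapsto\mathbb E[Fe^{\mathrm itS_h}]$ belongs to*
$$\mathcal E_\eta\Big(C(M2^{hd})^\eta\big([F]_{j,h}+2^{-h\beta}\big)\Big).$$

**The contribution of one site.** Let $H\ge0$ be the smallest integer with $M2^{\gamma H}\ge1$. Then $1\le M2^{\gamma H}\le2^\gamma$. Define

$$f_{\mathbf z}(t)=\mathbb E\big[V_{\mathbf z}(e^{\mathrm itS}-e^{\mathrm itS_H})\big]=\sum_{0\le g<H}\mathbb E\big[V_{\mathbf z}(e^{\mathrm itS_g}-e^{\mathrm itS_{g+1}})\big].$$

We have $[V_{\mathbf z}]_{1,g}\le C2^{-g\beta}$ for all $g\ge0$. This follows from (B.2) for $g\ge1$, and from $\rho_1\le p$ for $g=0$. By Proposition B.1(a) and (B.1), $f_{\mathbf z}\in\mathcal E_{\mu-1}(\delta)$ with

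$$\delta=CM^{\mu-1}\sum_{0\le g<H}2^{g\gamma(\mu-\nu)}\le CM^{\kappa-1}.\tag{B.5}$$

To see the inequality, note that the sum is bounded if $\mu<\nu$, and is at most $CM^{\nu-\mu}$ if $\mu>\nu$.

Let $P_{\mathbf z}$ be the corresponding polynomial. Since $\mu-1>1$, $\varphi(0)=1$ and $\varphi'(0)=0$, we have

$$P_{\mathbf z}(0)=f_{\mathbf z}(0)=0,\qquad P_{\mathbf z}'(0)=f_{\mathbf z}'(0)=\mathrm i\,\mathbb E[V_{\mathbf z}(S-S_H)].\tag{B.6}$$

Next we bound the terms involving $S_H$. Since $a(1-1/p)=\gamma(\nu-1)$, assumption (A.1) gives

$$|\mathbb E[V_{\mathbf z}e^{\mathrm itS_H}]|\le\|\mathbb E(V_{\mathbf z}\mid\mathcal G_H)\|_1\le C2^{-H\gamma(\nu-1)}\le CM^{\nu-1}\le CM^{\kappa-1}.\tag{B.7}$$

The variable $S_g-S_{g+1}$ is $\mathcal G_g$-measurable, and its $L^p$ norm is at most $M2^{(g+1)d}$. We use Hölder's inequality, (B.2) with $1/\rho=1-1/p$, and the identity $a(1-2/p)-d=\gamma(\nu-2)$. As $\nu>2$, this gives

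$$|\mathbb E[V_{\mathbf z}S_H]|\le\sum_{g\ge H}|\mathbb E[V_{\mathbf z}(S_g-S_{g+1})]|\le CM\sum_{g\ge H}2^{-g\gamma(\nu-2)}\le CM^{\nu-1}\le CM^{\kappa-1}.\tag{B.8}$$

In (B.7) and (B.8), the bounds for $H=0$ and $g=0$ follow directly from $\|V_{\mathbf z}\|_p\le1$.

**Summation over the sites.** Let $Q=\mathrm i\sum_{\mathbf z}b_{\mathbf z}P_{\mathbf z}$, a polynomial of degree less than $\mu-1$. By (B.3),

$$\sum_{\mathbf z}b_{\mathbf z}M_{\mathbf z}^{\kappa-1}\le2^d\sum_{\mathbf z}M_{\mathbf z}^\kappa\le C\Lambda.$$

Since $\varphi'(t)=\mathrm i\sum_{\mathbf z}b_{\mathbf z}\mathbb E[V_{\mathbf z}e^{\mathrm itS}]$, the bounds (B.5) and (B.7) show that

$$|\varphi'(t)-Q(t)\varphi(t)|\le C\Lambda(1+|t|^{\mu-1}),\qquad t\in\mathbb R.$$

Since $\sum_{\mathbf z}b_{\mathbf z}\mathbb E[V_{\mathbf z}S]=\mathbb ES^2=1$, the relations (B.6) and (B.8) show that $Q(0)=0$ and $|Q'(0)+1|\le C\Lambda$. Theorem A.1 now follows from Lemma E.1. □

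## C Proof of Proposition B.1

We use downward induction on $j$. Assume that (b) holds for all integers $j'$ with $j<j'<\mu$. This assumption is empty for the largest admissible $j$. We first prove (a) for $j$, and then (b) for $j$ when $j\ge2$. There are finitely many steps, so the constants remain of the permitted kind.

**Assertion (a).** Put $A=M2^{hd}$. By the definition of $M$, we can write $S_g-S_h=A\chi$, where $\chi\in\mathcal P_1(h)$. The variable $\chi$ is $\mathcal G_g$-measurable and satisfies $\|\chi\|_p\le1$.

For real $y$ and $\eta>0$,

$$\Big|e^{\mathrm iy}-\sum_{0\le u<\eta}\frac{(\mathrm iy)^u}{u!}\Big|\le2|y|^\eta,$$

where $u$ runs over integers. Indeed, the left side is at most both $|y|^{\lceil\eta\rceil}$ and $2|y|^{\lceil\eta\rceil-1}$. Hence

$$\mathbb E[G(e^{\mathrm itS_g}-e^{\mathrm itS_h})]=\sum_{1\le u<\eta}\frac{(\mathrm itA)^u}{u!}\,\mathbb E[G\chi^ue^{\mathrm itS_h}]+\mathbb E[G\,\Delta_t],\tag{C.1}$$

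where $\Delta_t$ is $\mathcal G_g$-measurable and $|\Delta_t|\le2|tA\chi|^\eta$. Conditioning on $\mathcal G_g$ and applying Hölder's inequality with $1/\rho_j+\eta/p=1$, we get

$$|\mathbb E[G\Delta_t]|\le2A^\eta[G]_{j,g}\,|t|^\eta.$$

Now let $1\le u<\eta$. Then $2\le j+u<\mu$ and $G\chi^u\in\mathcal P_{j+u}(h)$. Since $\mathcal G_h\subset\mathcal G_g$ and $1/\rho_{j+u}=1/\rho_j+u/p$,

$$[G\chi^u]_{j+u,h}\le\|\chi^u\,\mathbb E(G\mid\mathcal G_g)\|_{\rho_{j+u}}\le[G]_{j,g}.$$

By the induction hypothesis, the function $t\mapsto\mathbb E[G\chi^ue^{\mathrm itS_h}]$ belongs to

$$\mathcal E_{\eta-u}\Big(CA^{\eta-u}\big([G]_{j,g}+2^{-h\beta}\big)\Big).$$

Multiplying by $(\mathrm itA)^u/u!$ and summing in (C.1) proves (a).

**Assertion (b).** Write $F=\mathbb EF+2G$. Since $|\mathbb EF|\le1$, the centred variable $G$ belongs to $\mathcal P_j(h)$. We also have $|\mathbb EF|\le[F]_{j,h}$, and therefore $[G]_{j,h}\le[F]_{j,h}$.

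The constant 1 belongs to $\mathcal P_j(h)$. Applying (a) to it with $g=0$ shows that

$$\mathbb Ee^{\mathrm itS_h}=\varphi(t)-\mathbb E[e^{\mathrm itS_0}-e^{\mathrm itS_h}]$$

defines an element of $\mathcal E_\eta(C(M2^{hd})^\eta)$. Thus the term $\mathbb EF\cdot\mathbb Ee^{\mathrm itS_h}$ satisfies the bound in (b).

Since $\mathbb EG=0$ and $S_g=0$ for large $g$, we have the finite sum

$$\mathbb E[Ge^{\mathrm itS_h}]=\sum_{g\ge h}\mathbb E[G(e^{\mathrm itS_g}-e^{\mathrm itS_{g+1}})].$$

Apply (a) to each term, using $G\in\mathcal P_j(g+1)$. For $g=h$ use $[G]_{j,h}\le[F]_{j,h}$, and for $g>h$ use (B.4). The sum then belongs to $\mathcal E_\eta(\delta)$ with

$$\delta=C(M2^{hd})^\eta[F]_{j,h}+CM^\eta\sum_{g\ge h}2^{g(d\eta-\beta)}.$$

Because $j\ge2$, (B.1) gives $d\eta\le d(\mu-2)<\beta$. The series is therefore at most $C2^{h(d\eta-\beta)}$, which proves (b). □

## D Proof of Theorem 4.1

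**Construction.** Let $\ell_1=2$, and for $n\ge1$ put

$$t_n=\lceil\ell_n^{a/d}\rceil,\qquad\ell_{n+1}=t_n\ell_n,\qquad\pi_n=t_n^{-d}.$$

For $n\ge0$ let $Q_n=(1/2,\ell_{n+1}+1/2]^d$, and let $W_n$ be its closure. For $n\ge1$, the set $Q_n\setminus Q_{n-1}$ is a disjoint union of $t_n^d-1$ half-open cubes of side $\ell_n$. We call them the blocks of generation $n$. Each block is a union of unit cells.

Declare each block of generation $n$ active with probability $\pi_n$, independently over all blocks and generations. The process $\mathbf X$ consists of one uniform point in each cell of each active block, these points being chosen independently. Let $h=\pi_n^{-1/p}$ on $Q_n\setminus Q_{n-1}$ for $n\geq1$, and let $h=0$ elsewhere. Property (b) is immediate.

**Property (a).** Let $|E_1|\le c$ and $\mathrm d(E_1,E_2)\ge r$. Let $\mathbf X'$ consist of the points of $\mathbf X$ in blocks of side at most $r$. No such block meets both $E_1$ and $E_2$, so $\mathbf X'\cap E_1$ is independent of $\mathbf X\cap E_2$.

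On a block of side $\ell_n>r$, the intensity of $\mathbf X$ is $\pi_n\le\ell_n^{-a}\le r^{-a}$. Hence

$$P(\mathbf X\cap E_1\ne\mathbf X'\cap E_1)\le cr^{-a}.$$

Let $A$ be an event determined by $\mathbf X\cap E_1$, let $A'$ be the same event for $\mathbf X'\cap E_1$, and let $B\in\sigma(\mathbf X\cap E_2)$. Then

$$|\operatorname{Cov}(\mathbf 1_A,\mathbf 1_B)|=|\operatorname{Cov}(\mathbf 1_A-\mathbf 1_{A'},\mathbf 1_B)|\le P(A\triangle A')\le cr^{-a}.$$

**Properties (c) and (d).** We have

$$T_{W_n}(\mathbf X)=\sum_{j\le n}y_j\xi_j,\qquad y_j=\ell_j^d\pi_j^{-1/p},$$

where the $\xi_j$ are independent and binomial with parameters $t_j^d-1$ and $\pi_j$. Their variances are at most 1 and tend to 1, and $\xi_j$ converges in distribution to a Poisson variable with mean 1.

Since $y_{j+1}/y_j\ge t_j^d\to\infty$, we have $\sum_{j<n}y_j^2=o(y_n^2)$. This proves (d), and also shows that $\lambda_n\sim y_n^2\asymp\ell_n^{2(d+a/p)}$. Finally, $|\mathcal D_n|\asymp\ell_{n+1}^d\asymp\ell_n^{d+a}$, and (c) follows from (1.2). □

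## E Lemmas

The first lemma uses the theorem of Marcinkiewicz (1939): if $P$ is a polynomial and $e^{P(t)}$ is a characteristic function, then $P$ has degree at most 2.

**Lemma E.1.** *Let $\varphi_n$ be the characteristic functions of centred random variables with variance 1. Let $Q_n$ be complex polynomials of bounded degree with $Q_n(0)=0$ and $Q_n'(0)\to-1$. If $\varphi_n'-Q_n\varphi_n\to0$ uniformly on compact sets, then $\varphi_n(t)\to e^{-t^2/2}$ for every $t$.*

*Proof.* On $[-1,1]$ we have $|\varphi_n|\ge1/2$ and $|\varphi_n'|\le1$. The $Q_n$ are therefore uniformly bounded on $[-1,1]$. Since their degrees are bounded, so are their coefficients.

The laws are tight. Thus every subsequence has a further subsequence along which $\varphi_n$ converges pointwise to a characteristic function $\varphi$, and $Q_n$ converges coefficientwise to a polynomial $Q$. Integrating the assumed relation and using dominated convergence, we obtain

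$$\varphi(t)=1+\int_0^tQ(y)\varphi(y)\,\mathrm dy,\qquad\text{so that}\qquad\varphi(t)=\exp\int_0^tQ(y)\,\mathrm dy.$$

By Marcinkiewicz's theorem, $Q$ has degree at most 1. As $Q(0)=0$ and $Q'(0)=-1$, we get $Q(t)=-t$. All subsequential limits are thus standard normal. □

**Lemma E.2.** *Let $\mathbf X$ be stationary with intensity $\varrho>0$ and a pair correlation function $g$ such that $g-1\in L^1(\mathbb R^d)$. There is $c_0>0$ such that $\operatorname{Var}|\mathbf X\cap W|\ge c_0|W|^{1-1/d}$ for every bounded Borel set $W$ with $|W|\ge1$.*

*Proof.* Write $\sigma^2=\operatorname{Var}|\mathbf X\cap W|$, and let $\Gamma(\mathrm dy)=(2\pi)^{-d}|\widehat{\mathbf 1}_W(y)|^2\,\mathrm dy$. By Campbell's and Plancherel's formulae,

$$\sigma^2=\int f\,\mathrm d\Gamma,\qquad f=\varrho+\varrho^2\,\widehat{g-1}.$$

The function $f$ is non-negative, being the spectral density of $\mathbf X$. By the Riemann–Lebesgue lemma, there is $K_0>0$ such that $f(y)\ge\varrho/2$ for $|y|>K_0$. Hence $\Gamma(\{|y|>K_0\})\le2\sigma^2/\varrho$.

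The function

$$\omega(x)=|W\triangle(W+x)|=\int4\sin^2(x\cdot y/2)\,\Gamma(\mathrm dy)$$

is subadditive. If $|x|\le1/K_0$ and $|y|\le K_0$, then $|x\cdot y|\le1<\pi/3$, and so $\sin^2(x\cdot y)\ge3\sin^2(x\cdot y/2)$. Splitting the integral at $|y|=K_0$ gives, for $|x|\le1/K_0$,

$$\omega(x)\le\tfrac13\omega(2x)+8\sigma^2/\varrho\le\tfrac23\omega(x)+8\sigma^2/\varrho.$$

Thus $\omega(x)\le24\sigma^2/\varrho$ for these $x$. By subadditivity, $\omega(x)\le24(1+K_0|x|)\sigma^2/\varrho$ for all $x$.

On the other hand, $\int|W\cap(W+x)|\,\mathrm dx=|W|^2$. The centred cube of volume $2|W|$ therefore contains a point $x$ with $|W\cap(W+x)|\le|W|/2$. This point satisfies $\omega(x)\ge|W|$ and $|x|\le\sqrt d\,(2|W|)^{1/d}$. Comparing the two bounds on $\omega(x)$ proves the lemma. □
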